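# Convergence of Totally Asynchronous Quadratic Programming Is Undecidable Beyond a Sharp Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large quadratic programs can be divided among agents that each update one block of variables and exchange values under unbounded delays. When the blocks are scalars, one eigenvalue computation decides whether this scheme converges. For vector blocks the tests in use are only sufficient, and we ask whether an exact test exists. We answer this question in terms of the condition number. For $N\ge 2$ agents using the stepsize that is optimal under synchrony, convergence on programs of condition number at most $\kappa$ is decidable if and only if $\kappa\le(\sqrt N+1)/(\sqrt N-1)$. Below this value every program converges. Above it no algorithm decides convergence, even for two agents and a fixed number of variables. We further show that it is undecidable whether any choice of independent stepsizes converges, with the same threshold when $N$ is a perfect square.

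## I. Introduction

Optimization problems in robotics, communications, and learning are often too large for one processor, and the agents that share them cannot always be synchronized. The totally asynchronous model of [1] covers such cases by allowing delays to grow without bound.

Ubl and Hale [2] studied block gradient descent for quadratic programs (QPs) in this model. Their agents choose stepsizes and regularizations independently, within ranges set by the condition number of the Hessian $Q$. Convergence is asserted in [2] for every $Q\succ0$. That assertion is too strong (see Section VII), and the later version [3] assumes block diagonal dominance. This is one of several sufficient conditions that yield a contraction in a block-maximum norm [1], [4], [5], [6].

For scalar blocks, the theorem of Chazan and Miranker [7] gives an exact test: the entrywise absolute value of the iteration matrix must have spectral radius below one. A network operator would like such a test for vector blocks. One might at least expect it for the well-conditioned programs that the regularizations of [2] are meant to produce. We therefore ask how well conditioned a QP must be for its convergence to be checkable.

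The answer is the number

$$\kappa_N:=\frac{\sqrt N+1}{\sqrt N-1}.$$

An elementary estimate shows that there is nothing to check below $\kappa_N$. Our main result is that checking is impossible as soon as any larger condition number is allowed. With $100$ agents, for example, suitable stepsizes exist for every QP of condition number at most $1.22$. For condition number at most $1.23$, no algorithm decides whether they exist.

We know of no earlier undecidability result for totally asynchronous linear iterations. Kozyakin [8] showed that stability of delay-free desynchronized systems has no semialgebraic description, and [9] gives hardness results for finite-state asynchronous dynamics. Blondel and Tsitsiklis [10] proved that boundedness of the products of two matrices is undecidable, and [11] extends this to continuous time. Our setting differs from these because a single symmetric matrix defines the dynamics, and that matrix is a strict Euclidean contraction.

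The closest technique is due to Kiefer [12]. He compares a sum of absolute values with the corresponding signed sum to show that it is undecidable whether a total variation distance strictly exceeds a threshold. We use this comparison too, though convergence requires the non-strict direction. We also borrow Paterson's matrix encoding of Post's problem [13], the use of rigid oriented paths from the theory of graph homomorphisms [14], and a triangular matrix of the kind studied by Kahan [15]. The main work is to carry out the reduction with a symmetric matrix, with the given number of agents, and with an arbitrarily small increase in condition number.

Section II states the problems, and Section III gives a convergence criterion. Section IV treats condition numbers up to $\kappa_N$. Section V contains the reduction, and Section VI applies it to QPs. Section VII discusses consequences and limitations, and Section VIII concludes.

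## II. Background and Problem Statement

There are $N\ge2$ agents, indexed by $i\in[N]$. Agent $i$ owns a block $x_i\in\mathbb R^{n_i}$ of $x\in\mathbb R^n$. Together they minimize $f(x)=\frac12x^TQx+r^Tx$ over $\mathbb R^n$.

**Assumption 1:** $Q=Q^T\succ0$. △

The minimizer is $\hat x=-Q^{-1}r$. We write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $Q$, and set

$$k_Q=\lambda_1/\lambda_n,\qquad \gamma^\star=2/(\lambda_1+\lambda_n).$$

For a matrix $M$, the symbol $M^{[i]}$ denotes its $i$th block row and $M_{ij}$ its $(i,j)$ block. Unmarked norms are Euclidean norms or the matrix norms they induce.

Agent $i$ has a stepsize $\gamma_i>0$, keeps a local copy $x^i$ of $x$, and updates at the times in a set $K^i$. Its copy of block $j$ at time $k$ dates from time $\tau^i_j(k)\le k$. The update law is that of [2].

*Algorithm 1:* For all $i\in[N]$ and $j\ne i$,

$$x^i_i(k+1)=\begin{cases}x^i_i(k)-\gamma_i\big(Q^{[i]}x^i(k)+r^{[i]}\big)&k\in K^i\\ x^i_i(k)&k\notin K^i,\end{cases}\qquad x^i_j(k)=x^j_j\big(\tau^i_j(k)\big).$$

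**Assumption 2:** Each $K^i$ is infinite, and $\tau^i_j(k)\to\infty$ as $k\to\infty$. △

As in [1], [2], messages may arrive out of order, and an agent's own block is never delayed. Let $\Gamma=\operatorname{diag}(\gamma_1I_{n_1},\dots,\gamma_NI_{n_N})$.

*Definition 1:* The pair $(Q,\Gamma)$ is *convergent* if $x^i_i(k)\to\hat x_i$ for all $i$, for every initial state and every schedule satisfying Assumption 2. ▲

A translation shows that this property does not depend on $r$, so we take $r=0$. In the next two problems, $N$ and $\kappa$ are fixed. The input is a rational matrix $Q$, partitioned into $N$ blocks, that satisfies Assumption 1 and $k_Q\le\kappa$.

*Problem 1:* Decide whether $(Q,\gamma^\star I)$ is convergent. △

*Problem 2:* Decide whether $(Q,\Gamma)$ is convergent for some stepsizes $\gamma_1,\dots,\gamma_N>0$. △

## III. A Convergence Criterion for Block-Based Updates

For an index sequence $\pi=(i_0,\dots,i_k)$, put $|\pi|=k$ and $M_\pi=M_{i_0i_1}\cdots M_{i_{k-1}i_k}$, with $M_\pi=I$ when $k=0$.

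*Definition 2:* Let $\Sigma_k(M)=\sum_{|\pi|=k}\|M_\pi\|$ and $\varrho(M)=\lim_k\Sigma_k(M)^{1/k}$. For a list $\mathcal F=(F_1,\dots,F_d)$ of square matrices and a word $z\in[d]^k$, let $F_z=F_{z_1}\cdots F_{z_k}$. Define $\Sigma_k(\mathcal F)=\sum_{|z|=k}\|F_z\|$ and $\varrho(\mathcal F)=\lim_k\Sigma_k(\mathcal F)^{1/k}$. ▲

By submultiplicativity, the limits exist and $\Sigma_k\ge\varrho^k$. Up to normalization, $\varrho$ is the 1-radius of wavelet theory [16]. Its relation to invariant norms is developed in [17].

**Lemma 1:** Let $M=I-\Gamma Q$. Then $\varrho(M)$ is the infimum of the numbers $q>0$ for which there are norms $\nu_i$ on $\mathbb R^{n_i}$ satisfying

$$\sum_{j}\nu_j(M_{ij}^Tu)\le q\,\nu_i(u)\quad\text{for all } i \text{ and } u.\tag{1}$$

Moreover, $(Q,\Gamma)$ is convergent if and only if $\varrho(M)<1$.

*Proof:* If $q>\varrho(M)$, then (1) holds for $\nu_i(u)=\sum_\pi q^{-|\pi|}\|M_\pi^Tu\|$, where $\pi$ ranges over all sequences starting at $i$. Conversely, iterating (1) gives $\Sigma_k(M)=O(q^k)$.

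If (1) holds, the dual norms satisfy $\nu_i^*(M^{[i]}x)\le q\max_j\nu_j^*(x_j)$. For $q<1$ this is a contraction in a block-maximum norm, and such contractions converge under Assumption 2 [1, Ch. 6]. The necessity of $\varrho(M)<1$ is proved in the appendix. ∎

## IV. Well-Conditioned Quadratic Programs

We begin with the easy side of the threshold.

**Theorem 1:** If $k_Q<\kappa_N$, then $(Q,\Gamma)$ is convergent whenever $\gamma_i\in(0,\gamma^\star]$ for all $i$. Problem 1 is decidable for every $\kappa\le\kappa_N$.

*Proof:* Let $M=I-\gamma^\star Q$, so that $\|M\|=(k_Q-1)/(k_Q+1)$. For every $i$ and $u$,

$$\sum_j\|M_{ij}^Tu\|^2\le\|M\|^2\|u\|^2,\qquad\text{hence}\qquad\sum_j\|M_{ij}^Tu\|\le\sqrt N\,\|M\|\,\|u\|.\tag{2}$$

If $k_Q<\kappa_N$, then $\sqrt N\|M\|<1$. The $i$th block row of $I-\Gamma Q$ is a convex combination of $I^{[i]}$ and $M^{[i]}$, with weight $\gamma_i/\gamma^\star>0$ on the latter. Thus $I-\Gamma Q$ satisfies (1) with Euclidean norms and some $q<1$.

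It remains to decide the case $k_Q=\kappa_N$, in which $\|M\|=N^{-1/2}$. For a unit vector $u$, let $g_k(i,u)=\sum\|M_\pi^Tu\|$, summed over the $N^k$ sequences of length $k$ that start at $i$. By (2), $g_k$ is at most one and is nonincreasing in $k$.

If $\max g_k<1$ for some $k$, then $\varrho(M)<1$. Otherwise, compactness gives one pair $(i,u)$ with $g_k(i,u)=1$ for all $k$, and $\varrho(M)=1$. By the equality case of the Cauchy–Schwarz inequality, these are exactly the pairs for which

$$u^T\big(N^{2|\pi|}M_\pi M_\pi^T-I\big)u=0\quad\text{for all }\pi\text{ starting at }i.$$

Let $\mathcal V^i_k$ be the span of the matrices in parentheses with $|\pi|\le k$. Then

$$\mathcal V^i_{k+1}=\mathcal V^i_1+\sum_jM_{ij}\mathcal V^j_kM_{ij}^T,$$

so these spaces stop growing by $k=n^2$. The question is therefore whether an explicit finite system of polynomial equations with algebraic coefficients has a real solution. This is decidable [18]. ∎

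## V. Encoding Post's Problem

An instance of Post's correspondence problem consists of seven pairs $(u_t,v_t)$ of words over $\{1,2\}$. For a word $w$ over $[7]$, let $u_w$ and $v_w$ be the corresponding concatenations. A *solution* is a nonempty $w$ with $u_w=v_w$. Whether a solution exists is undecidable [19].

We encode this problem in a list of nearly equal matrices that is closed under transposition. Closure will make $Q$ symmetric, and near equality will control $k_Q$.

**Theorem 2:** Fix an integer $d\ge2$ and a rational $\eta\in(0,1)$. From each instance of Post's problem one can compute rational matrices $X$ and $Y=Y^T$, whose size depends only on $d$ and $\eta$, such that

$$\|X-Y\|\le\eta,\qquad-\eta I\preceq Y\preceq d^{-1}I.\tag{3}$$

The list $\mathcal F=(X,X^T,Y,\dots,Y)$ with $d$ members has $\varrho(\mathcal F)<1$ if the instance has a solution, and $\varrho(\mathcal F)=1$ otherwise.

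The proof occupies this section. We build a graph from three parts, the *base*, the *tester*, and the *leaves*, which share only a vertex $o$. Each vertex has a dimension, and $o$ has dimension one.

A step along an edge has a matrix weight, and the opposite step has the transposed weight. The weight of a walk is the ordered product of the weights of its steps. An *excursion* is a nontrivial closed walk at $o$ that does not visit $o$ in between, so its weight is a scalar.

One of the two steps along each edge is labelled $\uparrow$ and the other $\downarrow$. The block matrix $X$ collects the weights of the $\uparrow$ steps, so $X^T$ collects those of the $\downarrow$ steps.

### A. The Base

The base is a complete graph on vertices $1,\dots,m$ of dimension one, where $m\ge2$ and $o=1$. For $i<j$, the step from $i$ to $j$ has label $\uparrow$ and weight $\theta/(j-i)$. Let $T$ be this strictly upper triangular part of $X$. Set $Y=(T+T^T)/2$, extended by zero outside the base. On the base, the members of $\mathcal F$ sum to $B=d(T+T^T)/2$.

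**Lemma 2:** One can choose $m$ and a rational $\theta>0$ so that $\|B\|<1$, $\|T-Y\|\le\eta/3$, $Y\succeq-\eta I$, and

$$\delta:=1/\big((I-B)^{-1}\big)_{11}\le\eta^2/9.$$

*Proof:* Let $H$ and $H'$ have zero diagonals and off-diagonal entries $1/|j-i|$ and $1/(j-i)$, respectively. On the base, $Y=\theta H/2$ and $T-Y=\theta H'/2$.

Both matrices are Toeplitz. The symbol of $H$ is $-2\log|2\sin(\varphi/2)|$, and that of $H'$ has modulus $|\pi-\varphi|$, for $\varphi\in(0,2\pi)$. Hence $H\succeq-(2\log2)I$ and $\|H'\|\le\pi$. Testing on the all-ones vector gives $\|H\|\ge2\log m-2$.

The condition $\|B\|<1$ means that $\theta<2/(d\|H\|)$. For large $m$, every such $\theta$ satisfies the second and third requirements. As $\theta$ increases to $2/(d\|H\|)$, we have $\delta\to0$, because the Perron vector of $H$ is positive. ∎

Thus $T$ is close to the symmetric matrix $Y$, although the base contains no run of $m$ upward steps.

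### B. The Tester

Start with a directed graph on three states $o,o_1,o_2$. It has arcs $o\to o_1\to o_2\to o$, seven loops at $o_1$ named by $[7]$, and two loops at $o_2$ named by the bits $0$ and $1$. Its first-return circuits at $o$ correspond to pairs $(w,y)$, where $w$ is a word over $[7]$ and $y$ is a binary word.

Put $h=2m+24$ and define the label words

$$\mathsf c_j=\ \uparrow^{\,m+j}\ \downarrow\ \uparrow^{\,h+1-m-j},\qquad j=1,\dots,24.$$

Let $\bar{\mathsf c}_j$ be the word spelled when a path spelling $\mathsf c_j$ is walked in reverse. Number the twelve arcs, and replace arc $t$ by a new path that spells $\mathsf c_{2t-1}\bar{\mathsf c}_{2t}$. Each such path has length $\ell=2h+4$. The result is the tester.

A step is *forward* if it follows the direction of the original arc, and *backward* otherwise. This is separate from its label.

The leaves are four further vertices of dimension one, each reached from $o$ by an $\uparrow$ step. Their weights are chosen last. Note that no $\uparrow$ step of the graph ends at $o$.

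**Lemma 3:** Each word $\mathsf c_j$ or $\bar{\mathsf c}_j$ is spelled by exactly one walk in the whole graph.

*Proof:* By reversal, it suffices to treat $\mathsf c_j$. Give the three states height zero, and let each $\uparrow$ step of the tester raise the height by one. The midpoints of the twelve paths have height $h$, and all other new tester vertices have heights in $[1,h-1]$.

Consider a walk spelling $\mathsf c_j$. An upward run can contain $o$ only as its first vertex, so it stays in one part of the graph. Both runs of $\mathsf c_j$ have more than $m$ steps, so both lie in the tester. The $\downarrow$ step between them starts at a tester vertex other than $o$, so it lies in the tester too.

The walk gains height $h$. It therefore goes from height $0$ to height $h$, with all intermediate heights strictly between. Hence it crosses one half of one of the twelve paths. It has $h+2$ steps, which is the length of that half, so it crosses without turning back. Only one half spells $\mathsf c_j$. ∎

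We next assign weights. Write $[u]$ for the base-three value of a word $u$ over $\{1,2\}$. Distinct words have distinct values. Let $c$ be a positive integer at least four times the length of every $u_t$ and $v_t$. For a pair $(w,y)$, set

$$\xi=[u_w],\qquad\zeta=[v_w],\qquad\chi=\text{the binary value of }y,\qquad\psi=|y|-c|w|.$$

Call $(w,y)$ a *certificate* if

$$(\xi-\zeta)^2-1-\chi=0\quad\text{and}\quad\psi=0.\tag{4}$$

Since $(\xi-\zeta)^2<2^{c|w|}$, a word $w$ belongs to exactly one certificate if $u_w\ne v_w$, and to none if $u_w=v_w$.

Reading a letter $t$ sends

$$\xi\mapsto3^{|u_t|}\xi+[u_t],\qquad\zeta\mapsto3^{|v_t|}\zeta+[v_t],\qquad\psi\mapsto\psi-c.$$

Reading a bit $b$ sends $\chi\mapsto2\chi+b$ and $\psi\mapsto\psi+1$. Each loop therefore acts on the row vector $(1,\xi,\zeta,\xi^2,\xi\zeta,\zeta^2,\chi,\psi)$ by an integer $8\times8$ matrix.

Let $L_e$ be this matrix when $e$ is the first edge of the path replacing a loop. Let $L_e=I$ on all other tester edges. Define

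$$P_e=L_e\oplus J,\qquad J=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

For a tester excursion $p$, let $P_p$ be the ordered product of $P_e$ for its forward steps and $P_e^T$ for its backward steps.

Let $a^T=(1,0,\dots,0)\oplus(0,1)$. Let $b_1,b_2\in\mathbb Z^{10}$ be the coefficient vectors of the two left-hand sides of (4), and let $b_3$ select the ninth coordinate. A product of copies of $J$ and $J^T$ has a zero lower-left entry exactly when $J^T$ does not occur. Consequently, the three integers $a^TP_pb_s$ all vanish if and only if $p$ uses only forward steps and follows the circuit of a certificate. We call such excursions *valid*.

Give every tester vertex other than $o$ dimension $101$. For a rational $\epsilon>0$, define

$$G_e=\epsilon\big((P_e\otimes P_e)\oplus1\big),\qquad g_{\rm in}=(a\otimes a)\oplus1,\qquad g_{\rm out}=\Big(\sum_{s=1}^3b_s\otimes b_s\Big)\oplus(-1).$$

The forward step along $e$ has weight $G_e$, with two exceptions. The forward step leaving $o$, along the *entry edge*, has weight $g_{\rm in}^TG_e$. The forward step reaching $o$, along the *exit edge*, has weight $G_eg_{\rm out}$.

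Take $\epsilon$ so small that all tester weights have norm at most $\eta/48$. Tester degrees are at most $16$. Hence the tester part of $X$ has norm at most $\eta/3$, and sums over tester walks converge geometrically.

**Lemma 4:** The tester excursions of negative weight are exactly the valid ones and their reversals. Let $\sigma$ be the sum of the absolute weights of all tester excursions. One can compute a rational $\bar\sigma\ge\sigma$ such that $\bar\sigma=\sigma$ if and only if the instance has no solution. Also, $\bar\sigma\to0$ as $\epsilon\to0$.

*Proof:* An excursion $p$ that leaves by the entry edge and returns by the exit edge has weight

$$\epsilon^{|p|}\Big(\sum_s(a^TP_pb_s)^2-1\Big).$$

By integrality, this equals $-\epsilon^{|p|}$ if $p$ is valid and is nonnegative otherwise. The reversal of $p$ has the same weight. Every remaining excursion leaves and returns by the same edge. Its weight is

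$$\epsilon^{|p|}\big((a^TP_pa)^2+1\big)\qquad\text{or}\qquad\epsilon^{|p|}\Big(\sum_{s,s'}(b_s^TP_pb_{s'})^2+1\Big),$$

and both are positive.

Let $G$ be the restriction of $X+X^T$ to the tester vertices other than $o$. Let $g^T$ be the row of weights from $o$ to these vertices. The signed sum of the tester excursion weights is the computable rational number $\sigma_0=g^T(I-G)^{-1}g$.

A valid excursion with word $w$ has length $\ell(3+(c+1)|w|)$. Changing its sign and that of its reversal gives

$$\sigma=\sigma_0+4\sum_{w:\,u_w\ne v_w}\epsilon^{\ell(3+(c+1)|w|)}.$$

Define $\bar\sigma$ by summing over all nonempty $w$ instead. There are $7^k$ words of length $k$, so this series is geometric, and $\bar\sigma$ is a computable rational that tends to zero with $\epsilon$. Finally,

$$\bar\sigma-\sigma=4\sum_{w\text{ a solution}}\epsilon^{\ell(3+(c+1)|w|)},\tag{5}$$

which vanishes exactly when there is no solution. ∎

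### C. Proof of Theorem 2

Decrease $\epsilon$ until $\bar\sigma<\delta$. By Lagrange's four-square theorem, we can compute rationals $t_1,\dots,t_4$ with $\sum_st_s^2=\delta-\bar\sigma$. Use these as the weights of the leaf edges. The leaf part of $X$ then has norm at most $\sqrt\delta\le\eta/3$. Together with Lemma 2 and the bound on the tester, this gives (3).

Regard each of the $d-2$ copies of $Y$ as an additional label, available only on steps within the base and weighted by the entries of $Y$. Each block of $F_z$ is then the sum of the weights of the walks that spell $z$ between the corresponding vertices.

Define

$$\omega(s)=\sum_ps^{|p|}\,|\text{weight}(p)|,$$

where $p$ ranges over all labelled excursions. At $s=1$ the base contributes $1-\delta$, since its closed walks at $o$ have total weight $1/\delta$. The leaves contribute $\delta-\bar\sigma$, and the tester contributes $\sigma$. Thus

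$$\omega(1)=1-(\bar\sigma-\sigma)\in(0,1].\tag{6}$$

*Lower bound.* We claim that closed walks at $o$ spelling the same word $z$ never have weights of opposite signs. The weight of such a walk is the product of the weights of its excursions. Base and leaf excursions have nonnegative weight.

By Lemma 4, the word of a negative excursion is a concatenation of words $\mathsf c_j$ and $\bar{\mathsf c}_j$. By Lemma 3, no other walk spells it. So wherever such a word occurs as a contiguous part of $z$, every walk spelling $z$ performs that excursion. The number of negative excursions therefore depends only on $z$, which proves the claim.

It follows that

$$\sum_zs^{|z|}\,|(F_z)_{oo}|=\sum_{k\ge0}\omega(s)^k.$$

At $s=1/\omega(1)\ge1$ we have $\omega(s)\ge s\,\omega(1)=1$, so this series diverges. Hence

$$\varrho(\mathcal F)\ge\omega(1).\tag{7}$$

*Upper bound.* Consider the sum of $s^{|p|}\|\text{weight}(p)\|$ over the walks $p$ that do not have $o$ as an interior vertex. Since $\|B\|<1$ and the tester sums converge geometrically, this sum is finite for all $s$ below some $s_0>1$. In particular, $\omega$ is continuous on $(0,s_0)$.

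Cut an arbitrary walk at its visits to $o$. This shows that $\sum_ks^k\Sigma_k(\mathcal F)<\infty$ whenever $s<s_0$ and $\omega(s)<1$. Every $s<1$ qualifies, so $\varrho(\mathcal F)\le1$. If $\omega(1)<1$, then some $s>1$ qualifies, so $\varrho(\mathcal F)<1$.

By (5) and (6), $\omega(1)<1$ exactly when a solution exists. Together with (7), this proves the theorem. ∎

## VI. Undecidability of Asynchronous Convergence

We now distribute $\mathcal F$ among $N$ agents and tensor each block with a planar rotation. The rotations leave $\varrho$ unchanged, but they reduce the Euclidean norm by a factor of about $\sqrt N$. Rational points are dense on the circle, so every rotation can be approximated by rational ones.

### A. A Common Stepsize

**Theorem 3:** For every $N\ge2$, Problem 1 is decidable if and only if $\kappa\le\kappa_N$. For $\kappa>\kappa_N$, it is undecidable even when all blocks have one fixed size depending only on $N$ and $\kappa$.

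*Proof:* By Theorem 1, we may assume $\kappa>\kappa_N$. Apply Theorem 2 with $d=N$ and a small $\eta$. With indices taken modulo $N$, set

$$Z_{ii}=X,\qquad Z_{i,i+1}=X^T,\qquad Z_{ij}=Y\ \text{ otherwise}.$$

Every row and every column of this array lists $\mathcal F$.

Let $R_{ij}$ be a rational rotation within $\eta$ in norm of the rotation by the angle $2\pi ij/N$. The exact rotations form the real version of the Fourier matrix, so $R=(R_{ij})$ satisfies $\|R\|\le\sqrt N+N\eta$. Define

$$C_{ij}=R_{ij}\otimes Z_{ij},\qquad M_{ij}=\begin{pmatrix}0&C_{ij}\\C_{ji}^T&0\end{pmatrix},\qquad Q=I-M.$$

After a permutation of coordinates, $M$ equals $\left(\begin{smallmatrix}0&C\\C^T&0\end{smallmatrix}\right)$. It is therefore symmetric, with extreme eigenvalues $\pm\|C\|$.

The difference $C-R\otimes Y$ is supported on two cyclic block diagonals, and its blocks have norm at most $\eta$. By (3), for $\eta\le1/N$,

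$$\|C\|\le\|R\|\,\|Y\|+2\eta\le N^{-1/2}+3\eta.$$

For small $\eta$ we obtain $Q\succ0$, $\gamma^\star=1$, and $k_Q=(1+\|C\|)/(1-\|C\|)\le\kappa$.

The product $M_\pi$ is block diagonal or block antidiagonal, with blocks

$$C_{i_0i_1}C_{i_2i_1}^TC_{i_2i_3}\cdots\qquad\text{and}\qquad C_{i_1i_0}^TC_{i_1i_2}C_{i_3i_2}^T\cdots.$$

Each is the Kronecker product of an orthogonal matrix with some $F_z$. Fix $i_0$ and let $(i_1,\dots,i_k)$ vary. In each block, every word $z\in[N]^k$ then occurs once, because each row and column of $Z$ lists $\mathcal F$ and transposition permutes $\mathcal F$. Hence

$$N\,\Sigma_k(\mathcal F)\le\Sigma_k(M)\le2N\,\Sigma_k(\mathcal F),$$

and $\varrho(M)=\varrho(\mathcal F)$. By Lemma 1 and Theorem 2, $(Q,\gamma^\star I)$ is convergent exactly when the instance of Post's problem has a solution. ∎

### B. Independent Stepsizes

Agents might try to avoid this difficulty by taking smaller or unequal stepsizes. The next result shows that they cannot.

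**Theorem 4:** Let $N\ge4$, $s=\lfloor\sqrt N\rfloor$, and $\kappa>(s+1)/(s-1)$. Then Problem 2 is undecidable. More precisely, among inputs with a suitable fixed block size and $Q_{ii}=I$ for all $i$, no algorithm distinguishes the following cases:

1. $(Q,\Gamma)$ is convergent for every choice of $\gamma_i\in(0,1]$.
2. $(Q,\Gamma)$ is convergent for no choice of $\gamma_i>0$.

When $N$ is a perfect square, the bound on $\kappa$ equals $\kappa_N$, and Theorem 1 shows that it cannot be lowered.

*Proof:* Adding uncoupled agents with $Q_{ii}=I$ changes neither $k_Q$ nor the two cases, so assume $N=s^2$. Apply Theorem 2 with $d=N-1$. With indices modulo $N$, set

$$Z_{ii}=0,\qquad Z_{i,i+1}=X,\qquad Z_{i+1,i}=X^T,\qquad Z_{ij}=Y\ \text{ otherwise}.$$

Label the agents by the distinct pairs $(i',i'')\in(\mathbb Z/s\mathbb Z)^2$. Let $R^0_{ij}$ be the rotation by $2\pi(i'j''-i''j')/s$. Then $R^0$ is symmetric, $R^0_{ii}=I$, and $(R^0)^2=NI$ by orthogonality of characters.

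Choose rational rotations $R_{ij}$ within $\eta$ of $R^0_{ij}$, with $R_{ji}=R_{ij}^T$. Put $M_{ij}=R_{ij}\otimes Z_{ij}$ and $Q=I-M$. Then $Q$ is symmetric and $Q_{ii}=I$. The off-diagonal entries in each row of $Z$ list $\mathcal F$, so $\varrho(M)=\varrho(\mathcal F)$.

Let $Y^+$ be the positive semidefinite part of $Y$. By (3), $M$ is within $O(\eta)$ of $(R^0-I)\otimes Y^+$, with a constant depending only on $N$. The eigenvalues of $R^0-I$ are $\pm s-1$, and $0\preceq Y^+\preceq(s^2-1)^{-1}I$. The spectrum of $Q$ therefore lies within $O(\eta)$ of

$$\Big[\frac{s}{s+1},\ \frac{s}{s-1}\Big].$$

For small $\eta$, this gives $Q\succ0$ and $k_Q\le\kappa$.

The matrix $I-\Gamma Q$ has diagonal blocks $(1-\gamma_i)I$ and off-diagonal blocks $\gamma_iM_{ij}$. By Lemma 1 and compactness of unit spheres, $(Q,\Gamma)$ is convergent exactly when there are norms with

$$\sum_j\nu_j(M_{ij}^Tu)<\min\{1,\ 2/\gamma_i-1\}\,\nu_i(u)\quad\text{for all } i \text{ and } u\ne0.$$

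For any stepsizes, this implies $\varrho(M)<1$. For stepsizes in $(0,1]$, it is equivalent to $\varrho(M)<1$. So case 1 holds if the instance has a solution, and case 2 holds otherwise. ∎

## VII. Discussion of Results

The threshold is already visible with four scalar agents. Take $Q=2I+\mathbf 1\mathbf 1^T$, which has $k_Q=3=\kappa_4$. Here (1) with $q<1$ would require positive weights satisfying $\sum_{j\ne i}\nu_j<3\nu_i$ for every $i$. Summing over $i$ gives a contradiction. No stepsizes make this pair convergent, so the convergence claim of [2, Theorem 3] needs an additional hypothesis. Our results limit what that hypothesis can be.

**Corollary 1:** Let $\kappa>\kappa_N$. Every decidable sufficient condition for convergence of $(Q,\gamma^\star I)$ fails on some convergent rational instance with $k_Q\le\kappa$.

This follows directly from Theorem 3. It applies to block diagonal dominance, to its scaled variants, and to any semidefinite feasibility test computed from the data. Convergent instances can still be recognized by searching for a $k$ with $\Sigma_k(M)<1$, but their rates admit no computable bound.

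**Corollary 2:** Let $\kappa>\kappa_N$. There is no computable function $F:\mathbb N\to\mathbb N$ such that every convergent instance of Problem 1 with bit length $b$ satisfies (1) with $q\le1-1/F(b)$.

*Proof:* On the convergent instances of Theorem 3, such a bound together with (6) and (7) gives $\bar\sigma-\sigma\ge1/F(b)$. By (5), this is a computable bound on the length of a shortest solution. Exhaustive search would then decide Post's problem. ∎

Independent regularizations replace $Q$ by $Q+\operatorname{diag}(\alpha_1I,\dots,\alpha_NI)$, which in general moves the minimizer [2]. One cannot decide whether they are needed.

**Corollary 3:** On the instances of Theorem 4, any regularizations $\alpha_i>0$ with stepsizes $\gamma_i\le1/(1+\alpha_i)$ give convergence. Whether convergence is possible without regularization is undecidable.

*Proof:* These instances have $\varrho(M)\le1$, so (1) holds for $M$ with some $q<1+\min_i\alpha_i$. In the same norms, block row $i$ of the regularized iteration has factor at most $1-\gamma_i(1+\alpha_i)+\gamma_iq<1$. The second statement is Theorem 4. ∎

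Two limitations should be noted. First, the hard instances lie on or near the boundary $\varrho=1$, so our results do not rule out tests that allow a margin. Second, the nonconvergent executions use out-of-order messages, which Assumption 2 permits. We make no claim about networks that guarantee in-order delivery.

## VIII. Conclusion

Totally asynchronous block gradient descent with the stepsize $\gamma^\star$ passes directly from guaranteed convergence to undecidable convergence at the condition number $(\sqrt N+1)/(\sqrt N-1)$. For square $N$, the existence of convergent independent stepsizes changes status at the same point. The exact threshold of Problem 2 for other $N$ remains open, as does the smallest block size at which undecidability appears.

## Appendix

*Proof of necessity in Lemma 1:* Suppose that $(Q,\Gamma)$ is convergent and that $\varrho:=\varrho(M)\ge1$. We construct a schedule under which the spread of the agents' values does not tend to zero.

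The synchronous iteration converges, so $M$ has spectral radius below one. It is similar to the symmetric matrix $I-\Gamma^{1/2}Q\Gamma^{1/2}$, which has the same diagonal blocks. Hence $\|M_{ii}\|<1$ for all $i$.

*A measure of spread.* For a finite nonempty set $S$, let

$$\operatorname{wd}_S(u)=\max_{x,y\in S}u^T(x-y)$$

be its width in direction $u$. Width is additive under Minkowski sums, and $\operatorname{wd}_{AS}(u)=\operatorname{wd}_S(A^Tu)$.

We use the standard resolvent construction of an eigenmeasure for a positive operator. Fix $s>\varrho$. For every sequence $\pi$ ending at $j$ and every standard basis vector $e$ with $z=M_\pi^Te\ne0$, place mass $s^{-|\pi|}\|z\|$ at $z/\|z\|$. This defines a measure $\mu_j^s$ on the unit sphere of $\mathbb R^{n_j}$.

The total mass of these $N$ measures is finite and at least $\sum_{k\ge1}(\varrho/s)^k$. It therefore tends to infinity as $s\downarrow\varrho$. For $S\subset\mathbb R^{n_j}$, the definition gives

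$$\sum_i\int\operatorname{wd}_{M_{ij}S}\,d\mu^s_i=s\int\operatorname{wd}_S\,d\mu^s_j-s\sum_e\operatorname{wd}_S(e).$$

Divide by the total mass and take a weak limit along a subsequence $s\downarrow\varrho$. We obtain measures $\mu_j$ of total mass one. The functionals $W_j(S)=\int\operatorname{wd}_S\,d\mu_j$ satisfy

$$\sum_iW_i(M_{ij}S)=\varrho\,W_j(S).$$

Define $E_j(S)=\sum_{i\ne j}W_i(M_{ij}S)$. Both $W_j$ and $E_j$ are nonnegative, additive under Minkowski sums, and Lipschitz in the Hausdorff distance. Since $\varrho\ge1$, we have $E_j(S)\ge W_j(S)-W_j(M_{jj}S)$. Telescoping yields

$$\sum_{t<L}E_j(M_{jj}^tS)\ge W_j(S)-W_j(M_{jj}^LS),\tag{8}$$

and the last term tends to zero as $L\to\infty$.

*The initial stage.* Some $j$ and $z$ have $W_j(\{0,z\})>0$. By (8), some $z'$ has $E_j(\{0,z'\})>0$. Start with block $j$ equal to $z'$ and all other blocks zero, and let agent $j$ alone update $L$ times.

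Put $S_j=\{z',M_{jj}^Lz'\}$ and $S_i=\{0\}$ for $i\ne j$. For large $L$, the quantity $\Phi=\sum_iE_i(S_i)$ has a positive value $\Phi_0$.

*Later stages.* Suppose each $S_j$ is a finite nonempty set of values that agent $j$ held during the previous stage. Let $V_i=\sum_{j\ne i}M_{ij}S_j$. By choosing the delays, we can make an update of agent $i$ act as $x_i\mapsto M_{ii}x_i+v$ for any $v\in V_i$.

In the new stage, each agent $i$ runs through all input sequences in $V_i^L$, one after another. Let $S_i'$ be the set of its values at the ends of these sequences. Because $\|M_{ii}\|<1$, its state is bounded throughout the stage, independently of $L$. Thus $S_i'$ is within Hausdorff distance $O(\|M_{ii}\|^L)$ of $\sum_{t<L}M_{ii}^tV_i$. By (8), as $L\to\infty$,

$$\sum_iE_i(S_i')\ge\sum_iW_i(V_i)-o(1)=\sum_jE_j(S_j)-o(1).$$

Choose $L$ in each stage so that these losses sum to at most $\Phi_0/2$. Every agent updates in each later stage and reads only values from the preceding one, so Assumption 2 holds. Convergence would force all the sets $S_i$ to shrink to $\{0\}$, and hence $\Phi\to0$. This contradicts $\Phi\ge\Phi_0/2$. ∎

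## References

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[2] M. Ubl and M. T. Hale, "Totally asynchronous distributed quadratic programming with independent stepsizes and regularizations," arXiv:1903.08618.

[3] M. Ubl and M. T. Hale, "Totally asynchronous large-scale quadratic programming: Regularization, convergence rates, and parameter selection," arXiv:2006.09144.

[4] M. N. El Tarazi, "Some convergence results for asynchronous algorithms," *Numer. Math.*, vol. 39, 1982.

[5] A. Frommer and D. B. Szyld, "On asynchronous iterations," *J. Comput. Appl. Math.*, vol. 123, 2000.

[6] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," arXiv:2109.04522.

[7] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

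[8] V. S. Kozyakin, "Algebraic unsolvability of problem of absolute stability of desynchronized systems," *Autom. Remote Control*, vol. 51, 1990.

[9] A. D. Jaggard, M. Schapira, and R. N. Wright, "Distributed computing with adaptive heuristics," arXiv:0910.1585.

[10] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems Control Lett.*, vol. 41, 2000.

[11] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[12] S. Kiefer, "On computing the total variation distance of hidden Markov models," in *Proc. ICALP*, 2018.

[13] M. S. Paterson, "Unsolvability in 3×3 matrices," *Stud. Appl. Math.*, vol. 49, 1970.

[14] P. Hell and J. Nešetřil, *Graphs and Homomorphisms*. Oxford University Press, 2004.

[15] W. Kahan, "Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$," *Proc. Amer. Math. Soc.*, vol. 39, 1973.

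[16] R.-Q. Jia, "Subdivision schemes in $L_p$ spaces," *Adv. Comput. Math.*, vol. 3, 1995.

[17] V. Yu. Protasov, "The generalized joint spectral radius. A geometric approach," *Izv. Math.*, vol. 61, 1997.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[19] Y. Matiyasevich and G. Sénizergues, "Decision problems for semi-Thue systems with a few rules," *Theoret. Comput. Sci.*, vol. 330, 2005.
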